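\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Universal Representations and Exact Cardinality Bounds\\ in the Multi-Target Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a binary source $X$ and a given target $Y$, the information bottleneck (IB) is known to have a binary optimal representation. We show that the target need not be given: every representation of a binary source can be replaced by a binary one that has the same rate and is at least as informative about all targets simultaneously. If the decoder has side information with $k$ values, $k+1$ symbols do the same. We then determine the exact cardinality bound for $L$ targets. It is $\min\{k+1,L+2\}$ for binary sources and $|\mathcal{X}|+L$ whenever $|\mathcal{X}|\geq3$. Finally, when information is measured by the R\'enyi divergence of order $\alpha>0$, binary representations are optimal for all binary sources if and only if $\alpha\notin(2,3)$. The upper bounds for binary sources come from a generalized Gaussian quadrature of the posterior law, and the lower bounds from approximating prescribed functions by output entropies.
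\end{abstract}

\section{Introduction}
\label{sec: introduction}

In the information bottleneck (IB) \cite{tishby}, a source $X$ is mapped to a representation $U$, which pays the rate $I(U;X)$ and earns the relevance $I(U;Y)$ for a target $Y$. The best relevance available at rate $R$ is
\begin{equation}
\label{eq: IB}
    F(R)=\max\big\{I(U;Y): U\leftrightarrow X\leftrightarrow Y,\ I(U;X)\leq R\big\}.
\end{equation}
One representation often has to serve several targets \cite{stiles}, and it may be decoded with the help of side information $S$, as in Wyner--Ziv coding \cite{wz76}. The rate and relevance are then $I(U;X|S)$ and $I(U;Y|S)$.

How many symbols does $U$ need? For \eqref{eq: IB}, Witsenhausen and Wyner \cite{ww} obtained the bound $|\mathcal{X}|+1$, and Benger, Asoodeh and Chen \cite{benger} proved it tight for $|\mathcal{X}|\geq3$. Tang and Chen \cite{tangchen} recently showed that two symbols suffice when $X$ is binary. Their binary representation is built for one target. When $L$ relevances must be maintained separately, the standard dimension count gives $|\mathcal{X}|+L$, which grows with $L$ even for a binary source.

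Target-independent results are known under symmetry. Among symmetric binary-input channels of equal capacity, the binary symmetric channel is the least capable and the binary erasure channel is the most capable, as shown by Geng, Nair, Shamai and Wang \cite{geng}. This is closely related to Mrs.\ Gerber's Lemma \cite{wz73} and to the extremes of information combining \cite{land, sutskover}, where moment problems have also been used \cite{jiang}. Hirche and Shaya \cite{hirche} observed that the binary symmetric channel is no longer extremal once asymmetric channels are admitted. Hsu, Asoodeh, Salamatian and Calmon \cite{hsu} studied bottleneck problems for $f$-informations and solved the privacy funnel \cite{makhdoumi} in the binary symmetric case.

We assume no symmetry and prove the following.

\begin{itemize}[leftmargin=*]
    \item Every representation of a binary source can be replaced by a single binary representation with the same rate and at least the same relevance for \emph{every} target. With $k$-ary side information, $k+1$ symbols suffice. A companion representation lowers all relevances at once (Theorem \ref{thm: main}).
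    \item The exact cardinality bound for $L$ targets is $\min\{k+1,L+2\}$ if $|\mathcal{X}|=2$ and $|\mathcal{X}|+L$ if $|\mathcal{X}|\geq3$ (Theorem \ref{thm: exact}). The bounds of \cite{benger, tangchen} are the case $k=L=1$.
    \item The theorem of \cite{tangchen} holds for R\'enyi order $\alpha>0$ exactly when $\alpha\notin(2,3)$ (Theorem \ref{thm: renyi}).
\end{itemize}

The idea of the main proof is to preserve more than the rate. We match $2k+2$ generalized moments of the posterior law of $U$ by a law with $k+1$ atoms. A curvature identity shows that the resulting quadrature error has the same sign for all targets. The quadrature is the classical one of Markov and Krein \cite{karlin}. The computation of $c_v''$ in Section \ref{sec: proof main}, and the use of a separating hyperplane to count atoms, follow \cite{tangchen}.

Section \ref{sec: setup} gives the definitions and results, and Section \ref{sec: preliminaries} recalls two standard facts. Sections \ref{sec: proof main}--\ref{sec: proof renyi} prove the three theorems in order. Section \ref{sec: discussion} discusses consequences and what remains open.

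\section{Problem Setup and Main Results}
\label{sec: setup}

All alphabets are finite, logarithms are natural, and symbols of probability zero are discarded. We write $h$ for the binary entropy and $\varphi(x)=x\log x$.

\begin{itemize}
    \item The source $X$ has $n\geq2$ values, and the side information $S$ has at most $k$ values. Thus $k=1$ means no side information. A \emph{target} is any $Y$ jointly distributed with $(X,S)$.
    \item A \emph{representation} $U$ is specified by a channel $P_{U|X}$, and $U\leftrightarrow X\leftrightarrow(S,Y)$ for every target $Y$.
    \item The \emph{posterior law} of $U$ is the law of $P_{X|U}(\cdot|U)$ on the simplex $\cP$ of distributions on $\mathcal{X}$. It has mean $P_X$. By Bayes' rule, every finitely supported law with mean $P_X$ comes from a representation with one symbol per atom. Representations with the same posterior law are \emph{equivalent}.
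    \item For $n=2$, we put $p=P(X=1)\in(0,1)$ and identify a posterior with the probability $q\in[0,1]$ that it gives to $X=1$.
\end{itemize}

\begin{theorem}
\label{thm: main}
Let $X$ be binary. For every representation $U$, there are representations $U^+$ and $U^-$, depending only on $P_{XS}$ and $P_{U|X}$, with the following properties.
\begin{enumerate}[label=(\roman*)]
    \item $U^+$ has at most $k+1$ symbols. $U^-$ has at most $k+2$ symbols, of which at most $k$ leave $X$ undetermined.
    \item $I(U^-;X|S)=I(U;X|S)=I(U^+;X|S)$.
    \item For every target $Y$,
    \begin{equation}
    \label{eq: sandwich}
        I(U^-;Y|S)\ \leq\ I(U;Y|S)\ \leq\ I(U^+;Y|S).
    \end{equation}
\end{enumerate}
If $k=1$ and $P(X=1|Y=y)\notin\{0,p,1\}$ for some $y$, then each inequality in \eqref{eq: sandwich} is strict unless the two representations in it are equivalent.
\end{theorem}

Taking $k=1$ and $U$ optimal in \eqref{eq: IB} recovers the theorem of \cite{tangchen}.

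Say that $V$ \emph{dominates} $U$ for the targets $Y_1,\dots,Y_L$ if
\[
I(V;X|S)\leq I(U;X|S),\qquad I(V;Y_l|S)\geq I(U;Y_l|S),\quad l=1,\dots,L.
\]
Let $M(n,k,L)$ be the least $M$ such that, for all $(X,S,Y_1,\dots,Y_L)$ as above, every representation is dominated by one with at most $M$ symbols. In particular, $M(n,1,1)$ is the tight cardinality bound for \eqref{eq: IB}.

\begin{theorem}
\label{thm: exact}
For all $k,L\geq1$,
\[
M(n,k,L)=\begin{cases}\min\{k+1,\,L+2\}, & n=2,\\ n+L, & n\geq3.\end{cases}
\]
\end{theorem}

For the last result there is no side information. For $\alpha>0$, let $f_\alpha(x)=(x^\alpha-1)/(\alpha(\alpha-1))$ if $\alpha\neq1$, let $f_1=\varphi$, and put
\[
I_\alpha(U;Y)=\sum_{u,y}P_U(u)P_Y(y)\,f_\alpha\Big(\frac{P_{UY}(u,y)}{P_U(u)P_Y(y)}\Big).
\]
This is a strictly increasing function of the order-$\alpha$ R\'enyi divergence of $P_{UY}$ from $P_U\times P_Y$. The \emph{order-$\alpha$ bottleneck} is \eqref{eq: IB} with $I_\alpha$ in both places.

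\begin{theorem}
\label{thm: renyi}
Let $X$ be binary, $k=1$ and $\alpha>0$.
\begin{enumerate}[label=(\alph*)]
    \item If $\alpha\notin(2,3)$, then parts (i)--(iii) of Theorem \ref{thm: main} hold for $I_\alpha$. Hence the order-$\alpha$ bottleneck always has a binary optimizer.
    \item If $2<\alpha<3$, they hold with both inequalities in \eqref{eq: sandwich} reversed. Moreover, let $X$ be uniform, let $P_{Y|X}$ be binary symmetric with crossover probability in $(0,\frac12)$, and let $0<R<I_\alpha(X;X)$. Then every optimizer of the order-$\alpha$ bottleneck has at least three symbols.
\end{enumerate}
\end{theorem}

\section{Preliminaries}
\label{sec: preliminaries}

\begin{lemma}[{Separation \cite[Section~2.5]{boyd}}]
\label{lem: separation}
For any two disjoint nonempty convex sets $K,K'\subset\R^d$, some nonzero $c\in\R^d$ satisfies $\inf_{x\in K}c\cdot x\geq\sup_{x\in K'}c\cdot x$.
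\end{lemma}

\begin{lemma}[{Interpolation remainder \cite[Section~3.1]{davis}}]
\label{lem: remainder}
Let $\rho$ be smooth on $(0,1)$, and let $\tilde\rho$ be the polynomial of degree less than $m$ that agrees with $\rho$ at distinct points $z_1,\dots,z_m\in(0,1)$. For each $z\in(0,1)$ there is $\eta\in(0,1)$ such that
\[
\rho(z)-\tilde\rho(z)=\frac{\rho^{(m)}(\eta)}{m!}\prod_{i=1}^m(z-z_i).
\]
\end{lemma}

\section{Proof of Theorem \ref{thm: main}}
\label{sec: proof main}

\subsection{Step 1: Reduction to the Posterior Law}

Let $\mu$ be the posterior law of $U$, and let $q_u=P(X=1|U=u)$. For $v\in[0,1]$, put $a=(1-v)/(1-p)$, $b=v/p$, and
\[
\ell_v(q)=a(1-q)+bq=1+\frac{(v-p)(q-p)}{p(1-p)}.
\]
If the channel $P_{U|X}$ is fed with a $\mathrm{Bern}(v)$ input, its output is $u$ with probability $P_U(u)\ell_v(q_u)$. The mutual information between this input and the output is therefore
\[
C_U(v)=\int c_v\,d\mu,\qquad\text{where}\quad c_v=(1-v)\,\varphi(\ell_0)+v\,\varphi(\ell_1)-\varphi(\ell_v).
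\]
Note that $c_0=c_1=0$. Write $v_S=P(X=1|S)$ and $v_{SY}=P(X=1|S,Y)$. The Markov chain gives $I(U;Y|S)=I(U;X|S)-I(U;X|S,Y)$, and so
\begin{equation}
\label{eq: reduction}
I(U;X|S)=\E\,C_U(v_S),\qquad I(U;Y|S)=\E\,C_U(v_S)-\E\,C_U(v_{SY}).
\end{equation}
Choose distinct $v_1,\dots,v_k\in(0,1)$ that include all values of $v_S$ other than $0$ and $1$. We will lower $C_U$ everywhere while keeping it fixed at these points.

\subsection{Step 2: Curvature of $c_v$}

For $v,q\in(0,1)$, differentiation in $q$ gives
\begin{equation}
\label{eq: curvature}
c_v''(q)=\frac{a}{1-q}+\frac bq-\frac{(b-a)^2}{\ell_v(q)}=\frac{ab}{q(1-q)\,\ell_v(q)}.
\end{equation}
Thus $c_v''=w\rho_v$, where
\begin{equation}
\label{eq: weight}
w(q)=\frac{1}{q(1-q)\prod_{i=1}^k\ell_{v_i}(q)^2},\qquad
\rho_v(q)=\frac{v(1-v)}{p(1-p)}\cdot\frac{\prod_{i=1}^k\ell_{v_i}(q)^2}{\ell_v(q)}.
\end{equation}
Since $\ell_v>0$ on $[0,1]$, the function $\rho_v$ is bounded there. Each $\rho_{v_i}$ is a polynomial of degree less than $2k$.

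For $v\neq p$, the value of $\ell_{v_i}$ at the root of $\ell_v$ is $(v-v_i)/(v-p)$. Polynomial division then shows that $\prod_i\ell_{v_i}^2/\ell_v$ is a polynomial of degree less than $2k$ plus $(v-p)^{-2k}\prod_i(v-v_i)^2/\ell_v$. Hence
\begin{equation}
\label{eq: sign}
\rho_v^{(2k)}(q)=\frac{(2k)!\;v(1-v)\prod_{i=1}^k(v-v_i)^2}{\big(p(1-p)\,\ell_v(q)\big)^{2k+1}}\ \geq\ 0.
\end{equation}
By continuity, \eqref{eq: sign} also holds at $v=p$.

\subsection{Step 3: Two Extremal Laws}

We need a form of the Markov--Krein theorem \cite[Chapters~II--III]{karlin}, for which we give a direct proof. It is stated with a change of variable $z$ that is used only in Section \ref{sec: proof renyi}.

Let $z$ be a continuous monotone bijection of $(0,1)$. Let $w>0$ be continuous on $(0,1)$, with $\int_0^1x(1-x)w(x)\,dx<\infty$. For bounded smooth $\rho$ on $(0,1)$, define
\[
T_\rho(q)=-\int_0^1\big(\min\{q,x\}-qx\big)\,w(x)\,\rho(z(x))\,dx .
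\]
The kernel lies between $0$ and $x(1-x)$. So $T_\rho$ is continuous on $[0,1]$, and $T_\rho''=w\,\rho(z)$ on $(0,1)$. Any other function with these two properties differs from $T_\rho$ by an affine function. Let
\[
\cT=\big\{\text{affine function}+T_\rho:\ \rho\text{ is a polynomial of degree less than }2k\big\},
\]
a space of dimension $2k+2$. A law \emph{matches} $\mu$ if it gives every element of $\cT$ the same integral as $\mu$ does.

\begin{lemma}
\label{lem: quadrature}
Every finitely supported law $\mu$ on $[0,1]$ is matched by a law $\mu^+$ with at most $k+1$ atoms, and by a law $\mu^-$ with at most $k$ atoms in $(0,1)$ and all its other mass on $\{0,1\}$. For every bounded smooth $\rho$ with $\rho^{(2k)}\geq0$,
\begin{equation}
\label{eq: quadrature}
\int T_\rho\,d\mu^+\ \leq\ \int T_\rho\,d\mu\ \leq\ \int T_\rho\,d\mu^-.
\end{equation}
If $\rho^{(2k)}>0$ on $(0,1)$, each inequality is strict unless the two laws in it coincide.
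\end{lemma}

We construct the two laws here and prove the inequalities in Step 4. Let
\[
\gamma(q)=\big(q,\,T_1(q),\,T_z(q),\,\dots,\,T_{z^{2k}}(q)\big),\qquad K=\mathrm{conv}\,\gamma([0,1])\subset\R^{2k+2},
\]
where the subscripts are the monomials $1,z,\dots,z^{2k}$. The set $K$ is compact. Among its points that agree with $\int\gamma\,d\mu$ in all but the last coordinate, take the one whose last coordinate is smallest. Write it as $\int\gamma\,d\mu^+$ with $\mu^+$ finitely supported. Then $\mu^+$ matches $\mu$.

Apply Lemma \ref{lem: separation} to $K$ and the open ray that leaves this point in the direction of decreasing last coordinate. We obtain a function
\[
\psi(q)=d_0+d_1q+T_\rho(q)\geq0
\]
that vanishes at the atoms of $\mu^+$. Here $\rho$ is a polynomial of degree at most $2k$ whose coefficient of $z^{2k}$ is nonnegative, and $(d_1,\rho)\neq(0,0)$.

If $\rho=0$, then $\psi$ has at most one zero. Otherwise $\psi''$ has finitely many zeros, so $\psi$ is not constant on any interval. In that case:
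\begin{itemize}[leftmargin=*]
    \item between any two zeros of $\psi$ there is a point where $\psi''<0$, since otherwise convexity would force $\psi=0$ between them;
    \item arbitrarily near any zero of $\psi$ in $(0,1)$ there is a point where $\psi''>0$, since a concave function is constant near an interior minimum.
\end{itemize}
Thus $k+2$ zeros of $\psi$ would give $2k+1$ successive points at which $\rho$ has the signs $-,+,\dots,+,-$. The polynomial $\rho$ would then have degree $2k$ and a negative leading coefficient, which is a contradiction. So $\mu^+$ has at most $k+1$ atoms.

Define $\mu^-$ in the same way from the largest last coordinate. Now the coefficient of $z^{2k}$ is nonpositive. If $\psi$ had $k+1$ zeros in $(0,1)$, we would get $2k+1$ signs $+,-,\dots,-,+$, and hence a positive leading coefficient. So $\mu^-$ has at most $k$ atoms in $(0,1)$.

\subsection{Step 4: Sign of the Quadrature Error}

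Let $\nu$ be $\mu^+$ or $\mu^-$, and assume $\nu\neq\mu$. Put
\[
\Delta(x)=\int\min\{q,x\}\,d(\mu-\nu)(q).
\]
Since the two laws have the same mean,
\begin{equation}
\label{eq: error}
\int T_\rho\,d\nu-\int T_\rho\,d\mu=\int_0^1\Delta(x)\,w(x)\,\rho(z(x))\,dx .
\end{equation}
The function $\Delta$ is piecewise affine, $\Delta(0)=\Delta(1)=0$, and its slope jumps by $\nu\{x\}-\mu\{x\}$ at each $x\in(0,1)$. So $\Delta$ is concave on every interval with no atom of $\nu$ in its interior. Also $\Delta\not\equiv0$, because laws with equal means that agree on $(0,1)$ are equal.

Choose a longest sequence $x_0<\dots<x_m$ in $(0,1)$ along which $\Delta$ strictly alternates in sign. There are points $\xi_i\in(x_{i-1},x_i)$ such that, with
\[
\Pi(z)=\prod_{i=1}^m\big(z-z(\xi_i)\big),
\]
the product $\Delta(x)\,\Pi(z(x))$ is either nonnegative throughout $(0,1)$ or nonpositive throughout. Hence \eqref{eq: error} is nonzero for $\rho=\Pi$. Since $\nu$ matches $\mu$, it follows that $m\geq2k$.

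\paragraph{Case 1: $\nu=\mu^+$.} To the left of all atoms of $\nu$ we have $\int\min\{q,x\}\,d\nu=x$, and to the right of them this integral is the common mean. In both regions it is at least $\int\min\{q,x\}\,d\mu$, so $\Delta\leq0$ there. The rest of $[0,1]$ is covered by at most $k$ closed intervals between consecutive atoms. By concavity, each contains at most one $x_i$ with $\Delta(x_i)>0$. So at most $k$ of the signs are positive. This forces $m=2k$ and the pattern $-,+,\dots,+,-$. Hence $\Delta\cdot\Pi(z)\leq0$.

\paragraph{Case 2: $\nu=\mu^-$.} Put $x_{-1}=0$ and $x_{m+1}=1$. If $\Delta(x_i)<0$, then $\Delta$ is not concave on $[x_{i-1},x_{i+1}]$, so $(x_{i-1},x_{i+1})$ contains an atom of $\nu$. These open intervals are disjoint, so at most $k$ of the signs are negative. This forces $m=2k$ and the pattern $+,-,\dots,-,+$. Hence $\Delta\cdot\Pi(z)\geq0$.

\medskip
Now let $\rho^{(2k)}\geq0$, and let $\tilde\rho$ interpolate $\rho$ at $z(\xi_1),\dots,z(\xi_{2k})$ with degree less than $2k$. Since $\nu$ matches $\mu$, we may replace $\rho$ by $\rho-\tilde\rho$ on the right of \eqref{eq: error}. By Lemma \ref{lem: remainder}, $\rho-\tilde\rho$ is at each point a nonnegative multiple of $\Pi$. So \eqref{eq: error} is nonpositive in Case 1 and nonnegative in Case 2. If $\rho^{(2k)}>0$, the multiple is positive and \eqref{eq: error} is nonzero. This proves Lemma \ref{lem: quadrature}.

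\subsection{Step 5: Construction of $U^+$ and $U^-$}

Apply Lemma \ref{lem: quadrature} with $z(q)=q$ and the weight $w$ in \eqref{eq: weight}. The laws $\mu^\pm$ have mean $p$, so they are the posterior laws of representations $U^\pm$ satisfying (i). No target enters their definition.

By Step 2, each $c_{v_i}$ belongs to $\cT$, and \eqref{eq: quadrature} applies to every $c_v$. Therefore
\begin{equation}
\label{eq: more capable}
C_{U^+}(v)\leq C_U(v)\leq C_{U^-}(v),\qquad v\in[0,1],
\end{equation}
with equalities at $0,1,v_1,\dots,v_k$. Substituting into \eqref{eq: reduction} gives (ii) and (iii).

If $k=1$, then $v_1=p$, and \eqref{eq: sign} is strictly positive for every $v\notin\{0,p,1\}$. The last assertion of the theorem follows from that of Lemma \ref{lem: quadrature}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm: exact}}
\label{sec: proof exact}

For a function $f$ on $\cP$, write $\E_Vf$ for its integral against the posterior law of $V$. The entropies $H(X|S,V=v)$ and $H(Y|S,V=v)$ are continuous functions of the posterior $P_{X|V=v}$. So the rate and each relevance have the form $\E_Vf$ with $f$ continuous. Let $r$ denote a continuous function with $I(V;X|S)=\E_Vr$ for all $V$.

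\subsection{Step 1: Upper Bounds}

Keep the posteriors of $U$ and vary their nonnegative weights. Impose the $n$ linear equations saying that the weighted sum of the posteriors is $P_X$, and the $L$ equations fixing the relevances. This defines a nonempty polytope. The rate is minimized at a vertex, which has at most $n+L$ nonzero weights. Hence $M(n,k,L)\leq n+L$. Theorem \ref{thm: main} adds $M(2,k,L)\leq k+1$.

\subsection{Step 2: A Criterion for Lower Bounds}

Fix $P_{XS}$. Let $\cC$ be the set of continuous $f$ on $\cP$ for which some target $Y$ and some $\beta>0$ make $\E_Vf-\beta I(V;Y|S)$ independent of $V$. It contains $r$ and all affine functions. It is a convex cone, because for an independent random index $J$, the relevance of the target $(J,Y_J)$ is the corresponding average of relevances.

\begin{lemma}
\label{lem: criterion}
Let $\psi,g_1,\dots,g_L$ be continuous on $\cP$, with $\psi\geq0$, $\sum_lg_l\leq0$ and $r-\psi\in\cC$. Put $\Gamma=\{\psi=0\}$. Let $U$ be a representation whose set of posteriors is $\cZ$. Suppose that
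\begin{enumerate}[label=(\alph*)]
    \item $\cZ=\Gamma\cap\{\sum_lg_l=0\}$;
    \item the affine functions, $r$ and $g_1,\dots,g_L$ together span all functions on $\cZ$;
    \item on $\Gamma$, each $g_l$ is a uniform limit of elements of $\cC+\R r$.
\end{enumerate}
Then there are $L$ targets for which every $V$ dominating $U$ has at least $|\cZ|$ symbols.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Since $r=r-\psi$ on $\Gamma$, we can choose $\hat g_l\in\cC+\R(r-\psi)$ with $|\hat g_l-g_l|\leq\delta$ on $\Gamma$. On the compact set where $|\hat g_l-g_l|\geq2\delta$, the function $\psi$ is bounded away from zero. So for some $\Lambda\geq0$ and all $l$,
\[
|\hat g_l-g_l|\leq2\delta+\Lambda\psi\quad\text{on }\cP.
\]
Take $A\geq\Lambda+1$ so large that $\hat g_l+A(r-\psi)\in\cC$ for all $l$. Let $Y_l$ be a target associated with this element of $\cC$.

Suppose that $V$ dominates $U$ for these targets, and write $[f]=\E_Vf-\E_Uf$. Then $\sigma=[\psi]=\E_V\psi$ and $\tau=-[r]$ are nonnegative, and $[\hat g_l]\geq A(\sigma+\tau)$. Consequently
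\begin{equation}
\label{eq: slack}
[g_l]\ \geq\ [\hat g_l]-4\delta-\Lambda\sigma\ \geq\ \sigma+\tau-4\delta,\qquad l=1,\dots,L.
\end{equation}

If the lemma were false, then for each $\delta$ there would be such a $V$ with fewer than $|\cZ|$ symbols. Their posterior laws lie in a weakly compact set. Letting $\delta\to0$ along a subsequence, we obtain a representation $V$ with fewer than $|\cZ|$ symbols that satisfies $\sigma,\tau\geq0$ and \eqref{eq: slack} with $\delta=0$. Summing over $l$ gives
\[
0\leq L(\sigma+\tau)\leq\sum_l[g_l]=\E_V\sum_lg_l\leq0 .
\]
Thus $\sigma=\tau=0$ and every $[g_l]=0$. By (a), the posteriors of $V$ lie in $\cZ$. By (b), $V$ and $U$ have the same posterior law. But that law has $|\cZ|$ atoms, a contradiction.
\end{proof}

\subsection{Step 3: Sources with $n\geq3$}

It suffices to take $S$ constant and $\mathcal{X}=\{0,\dots,n-1\}$. We may then use $r(\bq)=H(X)-H(\bq)$, and $\cC$ contains $-H(\bq W)$ for every channel $W$.

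\paragraph{The set $\Gamma$.} Generate a pair $(A_1,A_2)$ from $X$ as follows. It is $(0,0)$ if $X=0$, uniform on $\{(0,1),(1,0)\}$ if $X=1$, equal to $(1,1)$ if $X=2$, and equal to $(X,X)$ if $X\geq3$. Let $W_0=P_{A_1|X}=P_{A_2|X}$. When $X$ has law $\bq=(q_0,\dots,q_{n-1})$, the mutual information between $A_1$ and $A_2$ is
\[
\psi(\bq)=2H(\bq W_0)-H(\bq)-q_1\log2\ \geq\ 0 .
\]
Hence $r-\psi=H(X)+q_1\log2-2H(\bq W_0)$ belongs to $\cC$. Moreover, $\psi(\bq)=0$ exactly when $A_1$ and $A_2$ are independent. Independence forces $q_x=q_x^2$ for $x\geq3$. So $\Gamma$ consists of the vertices $\mathbf{e}_3,\dots,\mathbf{e}_{n-1}$ of $\cP$ and the curve
\[
\bq(t)=\big((1-t)^2,\ 2t(1-t),\ t^2,\ 0,\dots,0\big),\qquad 0\leq t\leq1 .
\]

\begin{lemma}
\label{lem: density}
Every continuous function on $\Gamma$ is a uniform limit of elements of $\cC$.
\end{lemma}

\begin{proof}
The values at $\mathbf{e}_3,\dots,\mathbf{e}_{n-1}$ can be adjusted freely by linear functions that vanish on the curve. So it suffices to show that the closed convex cone $\mathcal{D}\subset C[0,1]$ generated by the functions $t\mapsto f(\bq(t))$, $f\in\cC$, is all of $C[0,1]$. The affine functions show that $\mathcal{D}$ contains every polynomial of degree at most two.

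Let $\mathbf{b}\in\R^n$ have nonnegative entries, and let $B>\max_xb_x$. The channel $W$ with rows $(b_x/B,\,1-b_x/B)$ satisfies, uniformly in $\bq$ as $B\to\infty$,
\[
-B\,H(\bq W)=\varphi(\mathbf{b}\cdot\bq)+\varphi(B-\mathbf{b}\cdot\bq)-B\log B
=\varphi(\mathbf{b}\cdot\bq)-(1+\log B)\,\mathbf{b}\cdot\bq+O(1/B).
\]
Hence $\varphi(\mathbf{b}\cdot\bq(t))\in\mathcal{D}$. Take $\mathbf{b}=(1,\ 1-\frac12\cos\theta,\ \frac54-\cos\theta,\ 0,\dots,0)$ and put $s=t/2$. Then $\mathbf{b}\cdot\bq(t)$ equals
\[
N_\theta=1-2s\cos\theta+s^2=|1-se^{i\theta}|^2,\qquad\text{and}\qquad
\log N_\theta=-2\sum_{j\geq1}\frac{s^j\cos j\theta}{j}.
\]
Multiplying these two expressions, we find that the coefficients $\phi_j=\frac1{2\pi}\int_0^{2\pi}\varphi(N_\theta)\cos j\theta\,d\theta$ are
\[
\phi_0=2s^2,\qquad\phi_1=-s-\frac{s^3}{2},\qquad\phi_j=\frac{s^j}{j(j-1)}-\frac{s^{j+2}}{j(j+1)}\quad(j\geq2).
\]
Since $1\pm\cos j\theta\geq0$, approximation by Riemann sums gives $\phi_0\pm\phi_j\in\mathcal{D}$. As $\phi_0$ is quadratic, $\pm\phi_j\in\mathcal{D}$. By induction on $j$, we get $\pm s^{j+2}\in\mathcal{D}$ for all $j\geq1$. So $\mathcal{D}$ contains all polynomials, and the Weierstrass theorem finishes the proof.
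\end{proof}

\paragraph{The representation $U$.} Choose distinct $t_1,\dots,t_{L+3}\in(0,\frac12)$, and let
\[
\cZ=\{\bq(t_1),\dots,\bq(t_{L+3})\}\cup\{\mathbf{e}_3,\dots,\mathbf{e}_{n-1}\},\qquad|\cZ|=n+L .
\]
Let $P_X$ be the average of these points, which has full support. Let $U$ have the uniform posterior law on $\cZ$.

We have $H(\bq(t))=2h(t)-2t(1-t)\log2$ and $h'''>0$ on $(0,\frac12)$. By Rolle's theorem, $r(\bq(t))$ does not agree with any quadratic polynomial at four of the $t_j$. So the affine functions and $r$ span a space of dimension $n+1$ on $\cZ$. Choose continuous $g_1,\dots,g_{L-1}$ that complete it to all $n+L$ dimensions, and put
\[
g_L(\bq)=-\mathrm{dist}(\bq,\cZ)-\sum_{l<L}g_l(\bq).
\]
Conditions (a) and (b) of Lemma \ref{lem: criterion} hold by construction, and (c) holds by Lemma \ref{lem: density}. Hence $M(n,k,L)\geq n+L$.

\subsection{Step 4: Binary Sources}

The bound $M(2,1,L)\geq2$ follows by taking $U=Y_l=X$. Since $M$ is nondecreasing in $k$ and $L$, it remains to prove that $M(2,k,k-1)\geq k+1$ for $k\geq2$. Let $L=k-1$.

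Take $S$ uniform on $\{1,\dots,k\}$, with distinct posteriors $v_1,\dots,v_k\in(0,1)$, none equal to their average $p$. We use the notation of Section \ref{sec: proof main} with $z(q)=q$. By \eqref{eq: reduction} we may take $r=\frac1k\sum_ic_{v_i}$, which is strictly convex by \eqref{eq: curvature}. We will apply Lemma \ref{lem: criterion} with $\psi=0$, so that $\Gamma=[0,1]$. Let $\mathcal{E}$ be the uniform closure of the cone $\cC+\R r$.

\paragraph{The cone $\mathcal{E}$ contains $\cT$ and every $-c_v$.} Fix $i$ and $v\in[0,1]$. Consider a target that is uninformative unless $S=i$. When $S=i$, it produces the posterior $v$ with probability $\varepsilon$, and otherwise the posterior $v'=v_i-\varepsilon(v-v_i)/(1-\varepsilon)$. By \eqref{eq: reduction},
\[
\varepsilon^{-1}\big(c_{v_i}-\varepsilon c_v-(1-\varepsilon)c_{v'}\big)\in\cC .
\]
Write $\dot c_v=\partial c_v/\partial v$. As $\varepsilon\to0$, these functions converge uniformly to
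\[
D_{i,v}=c_{v_i}+(v-v_i)\,\dot c_{v_i}-c_v\in\mathcal{E},
\]
because $\ell_{v'}$ stays bounded away from zero. Now
\[
r=\frac1k\sum_i\big((1-v_i)D_{i,0}+v_iD_{i,1}\big)
\]
has all its coefficients positive, and $-r\in\mathcal{E}$. So $\mathcal{E}$ also contains $-D_{i,0}$ and $-D_{i,1}$. It therefore contains $\pm c_{v_i}$ and $\pm\dot c_{v_i}$, and hence $-c_v$ for every $v$.

By \eqref{eq: curvature} and $v_i\neq p$, the second derivatives in $q$ of $c_{v_i}$ and $\dot c_{v_i}$ span the same space as $1/(q(1-q)\ell_{v_i})$ and $1/(q(1-q)\ell_{v_i}^2)$. The $\ell_{v_i}$ have distinct roots. By partial fractions, the functions $c_{v_i},\dot c_{v_i}$ and the affine functions span $\cT$. Thus $\cT\subset\mathcal{E}$.

\paragraph{The representation $U$.} Let $\cZ\subset(0,1)$ consist of $k+1$ points, some on each side of $p$. Let $U$ have exactly these posteriors.

Suppose that a function and its derivative vanish on $\cZ$. By Rolle's theorem, its second derivative has $2k$ distinct zeros outside $\cZ$, lying between $\min\cZ$ and $\max\cZ$. An element of $\cT$ with this property must be zero. Since $\dim\cT=2k+2$, elements of $\cT$ take arbitrary prescribed values and derivatives on $\cZ$.

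Fix $v\in(0,1)\setminus\{v_1,\dots,v_k\}$, and choose $T\in\cT$ so that $\chi=c_v-T$ and $\chi'$ vanish on $\cZ$. Then $\chi''=w(\rho_v-\tilde\rho)$, where $\tilde\rho$ is a polynomial of degree less than $2k$ that agrees with $\rho_v$ at the $2k$ zeros just found. By \eqref{eq: sign} and Lemma \ref{lem: remainder}, $\chi''$ has no other zeros and is positive to their right. A further zero of $\chi$ in $[0,1]$ would give $\chi''$ at least $2k+1$ zeros, so there is none. Since $\chi''\neq0$ on $\cZ$, the function $\chi$ does not change sign. Since $\chi''(\max\cZ)>0$, we conclude that $\chi\geq0$, with equality exactly on $\cZ$.

By strict convexity, $1,q,r$ are linearly independent on $\cZ$, which has $L+2$ points. Choose $g_1,\dots,g_{L-1}\in\cT$ that complete them to a basis on $\cZ$, and put $g_L=-\chi-\sum_{l<L}g_l$. Every $g_l$ lies in $\mathcal{E}$. Lemma \ref{lem: criterion} now gives $M(2,k,k-1)\geq k+1$. \hfill$\blacksquare$

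\section{Proof of Theorem \ref{thm: renyi}}
\label{sec: proof renyi}

\subsection{Step 1: Direction of the Inequalities}

With $\mu$ and $\ell_v$ as in Section \ref{sec: proof main}, and $v_y=P(X=1|Y=y)$,
\[
I_\alpha(U;Y)=\sum_yP_Y(y)\int f_\alpha(\ell_{v_y})\,d\mu .
\]
Put $\kappa=\alpha-2>-2$, so that $f_\alpha''(x)=x^\kappa$. Suppose first that $\kappa\neq0$. We apply Lemma \ref{lem: quadrature} with
\[
k=1,\qquad w(q)=q^\kappa+(1-q)^\kappa,\qquad z(q)=q^\kappa/w(q).
\]
The integrability condition on $w$ holds because $\kappa>-2$. For $\ell_v=a(1-q)+bq$, we have
\[
(f_\alpha\circ\ell_v)''=(b-a)^2\,w\,\rho(z),\qquad\rho(z)=\big(a(1-z)^{1/\kappa}+bz^{1/\kappa}\big)^\kappa .
\]
If $v\in\{0,1\}$, then $\rho$ is affine. Hence $\mu^+$ and $\mu^-$ preserve $I_\alpha(U;X)$. If $v\in(0,1)$, then $\rho=\ell_v^\kappa/w$ is bounded, and
\[
\rho''(z)=\frac{3-\alpha}{\alpha-2}\;ab\,\big(z(1-z)\big)^{1/\kappa-2}\big(a(1-z)^{1/\kappa}+bz^{1/\kappa}\big)^{\kappa-2}.
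\]
For $\alpha<2$ or $\alpha\geq3$, applying \eqref{eq: quadrature} to $-\rho$ gives \eqref{eq: sandwich} for $I_\alpha$. For $2<\alpha<3$, applying it to $\rho$ gives the reversed inequalities. In the latter case they are strict for inequivalent representations whenever some $v_y\notin\{0,p,1\}$.

For $\alpha=2$, each $f_2\circ\ell_v$ is quadratic. The laws $\mu^\pm$ constructed for $\alpha=3$ preserve the integrals of quadratics, since then $w=1$. So they satisfy \eqref{eq: sandwich} with equality.

In all cases the order-$\alpha$ bottleneck may be restricted to three symbols, so its maximum is attained by compactness. This proves (a) and the first claim of (b).

\subsection{Step 2: Three Symbols for $2<\alpha<3$}

Consider the symmetric source in (b), and let $\mu$ be the posterior law of an optimizer. Its reflection under $q\mapsto1-q$ is also optimal, and so is the average $\bar\mu$ of the two. The strict inequality of Step 1 forces $\bar\mu=\bar\mu^-$. So $\bar\mu$ has at most one atom in $(0,1)$, and by symmetry that atom can only be $\frac12$.

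It follows that $\mu$ puts masses $\frac\theta2,\,1-\theta,\,\frac\theta2$ on $0,\frac12,1$ for some $\theta\in[0,1]$. Its rate is $\theta I_\alpha(X;X)$ and its relevance is $\theta I_\alpha(X;Y)$, where $I_\alpha(X;Y)>0$. Optimality gives $\theta=R/I_\alpha(X;X)\in(0,1)$, so all three atoms are present. \hfill$\blacksquare$

\section{Discussion and Conclusion}
\label{sec: discussion}

For a binary source, the number of symbols needed is controlled by the side information, however many targets there are. Without side information, Theorem \ref{thm: main} has three further consequences.

\begin{itemize}[leftmargin=*]
    \item \emph{Unknown targets.} Binary representations lose nothing for any objective that is nondecreasing in the relevances. An example is the worst-case relevance over an arbitrary, possibly infinite, family of targets.
    \item \emph{Privacy funnel.} The minimum of $I(U;Y)$ subject to $I(U;X)\geq R$ is attained by an erasure channel whose erasure probability may depend on $X$. The same holds when several leakages are constrained together.
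    \item \emph{Channel comparison.} By \eqref{eq: more capable}, every binary-input channel lies, in the more capable order, between a binary-output channel and such an erasure channel. All three have the same mutual information at a prescribed input law. This is an asymmetric counterpart of the ordering in \cite{geng}.
\end{itemize}

Theorem \ref{thm: exact} shows that no bound independent of $L$ exists on larger alphabets. The reason is visible in the proofs. On two letters, all relevances lie on one side of a fixed finite-dimensional space $\cT$. On three letters, one target can confine the posteriors to a curve, and along that curve the relevances approximate every continuous function. Stav \cite{stav} found a related contrast between two and three letters for the quantum dimension needed to maximize a difference of mutual informations, also by building polynomials out of entropy functions.

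The targets in our lower bounds are obtained by approximation, and we do not control the sizes of their alphabets. We leave open the exact bound for $L\geq2$ when those sizes are prescribed.

\begin{thebibliography}{99}

\bibitem{tishby} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. 37th Allerton Conf.}, 1999, pp.~368--377.

\bibitem{stiles} N.~Stiles and G.~W. Wornell, ``Optimal multitask representations under a rate constraint: An information bottleneck analysis,'' arXiv:2610.30493, 2026.

\bibitem{wz76} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, 1976.

\bibitem{ww} H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, 1975.

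\bibitem{benger} E.~Benger, S.~Asoodeh, and J.~Chen, ``The cardinality bound on the information bottleneck representations is tight,'' arXiv:2305.07000, 2023.

\bibitem{tangchen} D.~Tang and J.~Chen, ``On the cardinality of optimal representations in the binary-source information bottleneck,'' arXiv:2610.06627, 2026.

\bibitem{geng} Y.~Geng, C.~Nair, S.~Shamai, and Z.~V. Wang, ``On broadcast channels with binary inputs and symmetric outputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.

\bibitem{wz73} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, 1973.

\bibitem{land} I.~Land, S.~Huettinger, P.~A. Hoeher, and J.~Huber, ``Bounds on information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~2, 2005.

\bibitem{sutskover} I.~Sutskover, S.~Shamai, and J.~Ziv, ``Extremes of information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.

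\bibitem{jiang} Y.~Jiang, A.~Ashikhmin, R.~Koetter, and A.~C. Singer, ``Extremal problems of information combining,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005.

\bibitem{hirche} C.~Hirche and O.~Shaya, ``Partial orders and contraction for BISO channels,'' arXiv:2504.16726, 2025.

\bibitem{hsu} H.~Hsu, S.~Asoodeh, S.~Salamatian, and F.~P. Calmon, ``Generalizing bottleneck problems,'' arXiv:1802.05861, 2018.

\bibitem{makhdoumi} A.~Makhdoumi, S.~Salamatian, N.~Fawaz, and M.~M\'edard, ``From the information bottleneck to the privacy funnel,'' arXiv:1402.1774, 2014.

\bibitem{karlin} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{boyd} S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{davis} P.~J. Davis, \emph{Interpolation and Approximation}. Dover, 1975.

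\bibitem{stav} T.~Stav, ``A strict dimension hierarchy for quantum information curves on three letters,'' arXiv:2612.44483, 2026.

\end{thebibliography}

\end{document}
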